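# Leakage-Free Error Bound for Frequency-Space Channel Estimation in Wideband Fluid Antenna System

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wideband fluid antenna system (FAS) must reconstruct its channel at all ports and subcarriers from few observations. Under the dictionary-adapted group restricted isometry property (D-GRIP), Dong, Wan, Li, Qiu and Caire bounded the reconstruction error by a noise term plus the tail of the analysis coefficients. Because of leakage, this tail persists even for a single path. This paper removes it for the oversampled delay-wavenumber tight frame. First, we prove that D-GRIP of order $O(L\log^5 2L)$, with any fixed constant $\delta<1$, suffices to recover every $L$-path channel in this model with error at most $3\varepsilon/\sqrt{1-\delta}$ at noise level $\varepsilon$. The estimator is a geometrically convergent sequence of second-order cone programs. The wavenumbers may be off the grid and arbitrarily close, and neither randomness nor a projection oracle is assumed. Second, we show by example that the original mixed-norm program can fail on one noiseless path unless every port is observed. Third, we extend the bound to off-grid delays and frequency-dependent array manifolds.

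**Index Terms.** Fluid antenna system, channel estimation, compressed sensing, group sparsity, coherent dictionary, annihilating filter.

## I. Introduction

A fluid antenna gains diversity by choosing among many closely spaced ports. To make this choice in a wideband link, the receiver has to infer the channel at ports and subcarriers that it has not measured. The channel has few paths, but a finite aperture spreads each of them over many wavenumber bins.

Dong *et al.* [1] model this leakage by group sparsity. For a tight frame $\mathbf D$ and observations $\mathbf y_0=\mathbf S\mathbf g_0+\mathbf z$ with $\|\mathbf z\|_2\le\varepsilon$, they study

$$\hat{\mathbf g}\in\arg\min_{\mathbf g}\|\mathbf D^H\mathbf g\|_{2,\mathcal J}\quad\text{s.t.}\quad\|\mathbf S\mathbf g-\mathbf y_0\|_2\le\varepsilon. \tag{1}$$

Building on [2], [3], their Theorem 1 states that a D-GRIP condition gives

$$\|\hat{\mathbf g}-\mathbf g_0\|_2\le C_0'\|\mathbf D^H\mathbf g_0-(\mathbf D^H\mathbf g_0)^{(k)}\|_{2,\mathcal J}+C_1'\varepsilon. \tag{2}$$

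The channel there is $\mathbf g_0=\mathbf D\mathbf x_0$ with $\mathbf x_0$ exactly group $k$-sparse. The first term of (2) nevertheless remains, since $\mathbf D^H\mathbf D\mathbf x_0$ is not sparse.

For singleton groups, the isometry conditions for such bounds have been sharpened to $\delta_{tk}<\sqrt{(t-1)/t}$ for $t\ge4/3$ and $\delta_{tk}<t/(4-t)$ for $t<4/3$ [4], [5]. General frames are treated in [6]. These results all keep an analysis tail. Signal-space greedy methods [7], [8] avoid the tail, but they assume near-optimal projections onto the sparse model. Davenport, Needell and Wakin [7] left the computation of these projections open, with the oversampled discrete Fourier transform (DFT) as their main example. For that dictionary, [9] treats well-separated supports.

Other approaches use different hypotheses. Atomic-norm and Hankel methods use random observations with separation or incoherence [10], [11], or Gaussian measurements [12], [13]. Recent efficient interpolation algorithms need no separation, but choose their own $\tilde O(L^2)$ sample points (see [14, Sec. 1.1.2]). To our knowledge, no efficient estimator was known to recover all $L$-sparse signals in an oversampled DFT from a dictionary-adapted isometry condition of nearly linear order alone.

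This paper provides one, in three parts.

1. *Recovery analysis:* Theorem 1 removes the tail from (2) for sparse channels. For arbitrary channels, it replaces the tail of $\mathbf D^H\mathbf g_0$ by the smallest tail over all representations of $\mathbf g_0$. Proposition 1 shows that this requires changing the estimator.
2. *Channel estimation:* The estimator learns annihilating filters by convex optimization. This idea is due to Nemirovski and Juditsky [15], and our filter program and multiscale assembly follow Ostrovskii [16]. The new ingredient is Lemma 1, which controls filters at every distance from the aperture edge, accurately enough for D-GRIP to apply.
3. *Wideband extension:* Theorem 2 covers the physical channel of [1], with off-grid delays and a frequency-dependent manifold.

Section II gives the model, Section III the main result and the estimator, and Section IV the extension. Section V concludes, and the appendices contain the proofs.

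*Notation:* The imaginary unit is $\mathrm i$. The letter $C$ denotes absolute constants that may change between occurrences. Arrays are identified with their vectorizations. Functions on the unit circle carry the normalized $L^2$ norm, which equals the $\ell_2$ norm of their Fourier coefficients.

## II. System Model

### A. Channel and Delay-Wavenumber Dictionary

Consider $M\ge16$ equally spaced ports $r_t$, $0\le t<M$, and $K$ equally spaced subcarriers $\omega_\nu$. The $L$-path channel of [1] is

$$G(t,\nu)=\sum_{l=1}^L\alpha_l\exp\big(\mathrm i(\omega_c+\omega_\nu)(\tau_l+r_t\cos\theta_l/c)\big). \tag{3}$$

Fix any integer $N\ge2M$ and put $\zeta=e^{2\pi\mathrm i/N}$ and $\phi_\xi(t)=\zeta^{\xi t}$. With $\mathbf F$ the unitary $K\times K$ DFT matrix, define

$$\mathbf A=N^{-1/2}[\phi_0,\dots,\phi_{N-1}],\qquad \mathbf D=\mathbf F^T\otimes\mathbf A. \tag{4}$$

Then $\mathbf D\mathbf D^H=\mathbf I$. The dictionary displayed in [1] need not be tight, although the theorem there assumes tightness. The frame (4) is its tight form, with a complete wavenumber grid and the manifold evaluated at the carrier. Section IV returns to (3).

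Let $\mathcal E_L$ be the set of arrays

$$G(t,\nu)=\sum_{l=1}^L\alpha_l z_l^{\,t}F(n_l,\nu),\qquad \alpha_l\in\mathbb C,\quad |z_l|=1,$$

where the $n_l$ are delay bins. The *nodes* $z_l$ are arbitrary points of the unit circle. In particular, $\mathbf D\mathbf x\in\mathcal E_L$ whenever $\mathbf x$ has at most $L$ nonzero entries.

### B. Observation Model

We observe $\mathbf y_0=\mathbf S\mathbf g_0+\mathbf z$, where $\|\mathbf z\|_2\le\varepsilon$. In [1], $\mathbf S=\mathbf S_p\otimes\mathbf S_r$ selects pilots and ports. Theorem 1 allows any matrix $\mathbf S$.

Let $\mathcal J$ be any partition of the columns of $\mathbf D$ into groups of size at most $\gamma$. The norm $\|\mathbf x\|_{2,\mathcal J}$ is the sum of the Euclidean norms of the groups, and $\mathbf x^{(k)}$ retains the $k$ largest groups.

**Definition 1** (D-GRIP [1]). The matrix $\mathbf S$ has the D-GRIP of order $s$ with constant $\delta$ if, for every $\mathbf x$ supported on at most $s$ groups,

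$$(1-\delta)\|\mathbf D\mathbf x\|_2^2\le\|\mathbf S\mathbf D\mathbf x\|_2^2\le(1+\delta)\|\mathbf D\mathbf x\|_2^2.$$

## III. Channel Estimation without the Leakage Tail

Throughout, $\ell=\lceil\log_2 2L\rceil$.

### A. Error Bound of Leakage-Free Recovery

**Theorem 1** (Error Bound). *There is an absolute constant $C_*$ with the following property. Let $\mathbf D$ be given by (4), and let $\mathbf S$ have the D-GRIP of order $s\ge2$ with constant $\delta<1$, where*

$$(1-\delta)\,s\ge C_*L\ell^4\log s. \tag{5}$$

*Let $\hat{\mathbf g}_T$ be the output of Algorithm 1 after $T$ rounds, and put*

$$C_0=2+3\sqrt{\frac{1+\delta}{1-\delta}},\qquad C_1=\frac3{\sqrt{1-\delta}}.$$

*(a) For every $\mathbf g_0\in\mathcal E_L$,*

$$\|\hat{\mathbf g}_T-\mathbf g_0\|_2\le C_1\varepsilon+3^{-T}\|\mathbf g_0\|_2. \tag{6}$$

*(b) For every $\mathbf g_0\in\mathbb C^{MK}$ and every integer $k\ge1$ with $2\gamma k\le L$,*

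$$\|\hat{\mathbf g}_T-\mathbf g_0\|_2\le\frac{C_0}{\sqrt k}\inf_{\mathbf D\mathbf x=\mathbf g_0}\|\mathbf x-\mathbf x^{(k)}\|_{2,\mathcal J}+C_1\varepsilon+3^{-T}\|\mathbf g_0\|_2. \tag{7}$$

*Proof:* Filtering turns a Euclidean error into an error that is small in a multiscale norm. D-GRIP turns the latter back into a Euclidean error, and the two steps together contract. Appendix A gives the details. ∎

Every limit point of the iterates satisfies (6) and (7) without the last term. The choice $\mathbf x=\mathbf D^H\mathbf g_0$ in (7) gives a bound of the form (2). For the group $k$-sparse channels considered in [1], the choice $\mathbf x=\mathbf x_0$ makes the tail zero.

**Remark 1.** For fixed $\delta$, condition (5) holds with $s=O(L\log^5 2L)$, independently of $M$, $K$ and $N$. The constant $C_1$ is within a factor $3$ of the best possible for any estimator. Indeed, take $\mathbf S=\sqrt{1-\delta}\,\mathbf I$. Two single paths $\pm\mathbf g$ of norm $\varepsilon/\sqrt{1-\delta}$ are then both consistent with $\mathbf y_0=\mathbf 0$.

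**Remark 2.** The stronger conclusion has two costs. It uses the Fourier structure of (4), whereas (2) concerns arbitrary tight frames. Its order also exceeds the number of paths by a polylogarithmic factor, and a general group $k$-sparse vector counts as $\gamma k$ paths.

A better analysis of (1) could not yield Theorem 1.

**Proposition 1.** *Let $N=2M$, and let the groups be the pairs $\{2n,2n+1\}$ of wavenumbers in each delay bin. Let $\mathbf S=\mathbf S_p\otimes\mathbf S_r$ with $\operatorname{rank}\mathbf S_r<M$. Then some column $\mathbf g_0$ of $\mathbf D$ is not a minimizer of (1) for $\mathbf y_0=\mathbf S\mathbf g_0$ and $\varepsilon=0$.*

*Proof:* See Appendix C. ∎

For example, take $\mathbf S_p=\mathbf I$ and a normalized Gaussian $\mathbf S_r$ with $O(s\log M)$ rows. For fixed $\delta$, the D-GRIP of order $s$ holds with high probability [7, Lemma 1.1]. When $M$ is large, (1) then fails on a single path, while Algorithm 1 recovers all of $\mathcal E_L$.

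### B. Annihilating Filters near the Aperture Edge

A Laurent polynomial $P(z)=\sum_{n=-p}^mP_nz^n$ acts on sequences by $(Pf)(t)=\sum_nP_nf(t+n)$. If $P$ vanishes at the nodes of an exponential sum $f$, then $f=(1-P)f$. Near the left edge of the aperture, $p$ must be small, while $m$ can remain comparable to $M$.

**Lemma 1.** *For any $L$ nodes on the unit circle and any integers $m\ge1$ and $p\ge0$, there is such a $P$ that vanishes at the nodes, satisfies $|P|\le2$ on the circle, and has*

$$\|1-P\|_2^2\le CL\left(\frac{\ell^3}{m}+\min\left\{\frac{\ell^2}{\sqrt{m(p+1)}},\ \frac{L\ell^4}{m}\right\}\right). \tag{8}$$

*Proof:* See Appendix B. ∎

Up to logarithms, the symmetric case $p=m$ and the one-sided case $p=0$ are known [16]. We need the range between them. Ignoring logarithms, a window covering $M4^{-j}$ ports near an edge can be synthesized from $2^j$ dictionary columns, and (8) gives filter energy $L2^j/M$ there. The product of these three quantities is $L$ at every scale, which explains the order in (5).

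### C. Multiscale Filtering for Channel Estimation

Replace $\mathbf G$ by $\mathbf G\mathbf F^H$ and $\mathbf S$ by $\mathbf S(\mathbf F^T\otimes\mathbf I_M)$. This unitary change lets us assume $\mathbf F=\mathbf I$. The columns of an array in $\mathcal E_L$ are then exponential sums with at most $L$ nodes in total. An *atom* $\phi_{\xi,\nu}$ is the array with $\phi_\xi$ in column $\nu$ and zeros elsewhere. Functions of $t$ multiply all columns.

*Windows.* Define $\vartheta(t)\in[0,\pi]$ by

$$\sin^2\frac{\vartheta(t)}2=q(t):=\frac{\sin(\pi t/N)\sin(\pi(M-1-t)/N)}{\sin^2(\pi(M-1)/(2N))}.$$

Put

$$J=\lfloor\log_2\min\{L\ell^2,\sqrt M\}\rfloor,\qquad R=\lceil5\log_2s\rceil,\qquad M_j=M4^{-j}.$$

For $0\le j<J$, take the $2\pi$-periodic indicator of $\{\frac32 2^{-j}\le|\vartheta|\le\pi\}$. Convolve it $R$ times with the uniform density on $[-2^{-j}/(2R),2^{-j}/(2R)]$, and call the result $H_j$. Set $H_{-1}=0$ and $H_J=1$. The windows

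$$w_j(t)=(H_j-H_{j-1})(\vartheta(t)),\qquad 0\le j\le J,$$

sum to one. With $\mu_j=(M2^{-j})^{1/2}$, define the norms

$$\|\mathbf v\|_W=\min\Big\{\|\mathbf c\|_1:\mathbf v=\sum_{\xi,\nu}c_{\xi,\nu}\phi_{\xi,\nu}\Big\},$$

$$\|\mathbf h\|_{\mathcal A}=\min\Big\{\sum_j\mu_j\|\mathbf v_j\|_W:\mathbf h=\sum_jw_j\mathbf v_j\Big\}.$$

*Filters.* Put $m=\lfloor(M-1)/8\rfloor$, $p_j=\lfloor M_j/120\rfloor$ for $j<J$, and $p_J=0$. Let

$$\rho_j^2=C_\rho L\ell^2(\ell+2^j)/M,\qquad \kappa=C_\kappa\ell^2\sqrt L,$$

where $C_\rho$ and $C_\kappa$ are absolute constants fixed in Appendix A.

A filter bank $P=(P_\nu)$ applies $P_\nu$ to column $\nu$. Arrays are padded with zeros to length $N$ and filtered cyclically. The bank is *feasible at level $j$* if its exponents lie in $[-p_j,m]$ and

$$\max_{\xi,\nu}|P_\nu(\zeta^\xi)|\le2,\qquad\sum_\nu\|1-P_\nu\|_2^2\le\rho_j^2.$$

Given an array $\mathbf u$, choose a feasible $\hat P$ that minimizes the Euclidean norm of $P\mathbf u$ on the ports $p_j\le t\le M-1-m$. Set $\mathbf u_j^+=(1-\hat P)\mathbf u$. Define $\mathbf u_j^-$ by reversing the order of the ports, applying the same procedure, and reversing back.

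Let $\chi(t)$ equal $1$ for $t\le(M-1)/4$, equal $0$ for $t\ge3(M-1)/4$, and be linear in between. The filtered array is

$$\mathcal R(\mathbf u)=\sum_{j=0}^Jw_j\big(\chi\mathbf u_j^++(1-\chi)\mathbf u_j^-\big).$$

**Algorithm 1** (Multiscale Filtering and Refitting). Given $\mathbf S,\mathbf y_0,L,s,\delta$, start from $\hat{\mathbf g}_0=\mathbf 0$. For $n=0,\dots,T-1$, let $\hat{\mathbf g}_{n+1}$ minimize

$$\Phi_n(\mathbf g)=\frac{\|\mathbf S\mathbf g-\mathbf y_0\|_2}{\sqrt{1-\delta}}+\frac{\|\mathbf g-\mathcal R(\hat{\mathbf g}_n)\|_{\mathcal A}}{6\kappa}.$$

Each round solves $2J+3=O(\log2L)$ second-order cone programs, of size polynomial in $N$, $K$ and the number of observations. The noise level is not an input.

## IV. Off-Grid Delays and Frequency-Dependent Manifolds

Every row and every column of (3) is an exponential sum with at most $L$ nodes, although the nodes vary between rows and between columns. Theorem 1 can therefore be applied in each direction in turn.

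Let $K\ge16$. Let $\mathbf A'$ be the analogue of $\mathbf A$ with $K$ rows and at least $2K$ columns. Consider the tight frame $\mathbf D'=\mathbf A'\otimes\mathbf A$, with any partition into groups.

**Theorem 2.** *Let $\mathbf S=\mathbf S_p\otimes\mathbf S_r$, where each row of $\mathbf S_r$ has one nonzero entry. Suppose that $\mathbf S$ has the D-GRIP for $\mathbf D'$, with $s\ge2$ and $\delta<1$ satisfying (5). Applying Algorithm 1 first along frequency and then along space gives, for every channel (3),*

$$\|\hat{\mathbf G}_T-\mathbf G\|_F\le\frac{9\sqrt{1+\delta}}{1-\delta}\,\varepsilon+3^{-T}\big(1+C_1\sqrt{2M}\big)\|\mathbf G\|_F. \tag{9}$$

*Proof:* See Appendix C. ∎

The gains, angles, delays and fractional bandwidth are unrestricted.

## V. Conclusion

For the oversampled delay-wavenumber frame, leakage does not force an error floor. D-GRIP of nearly linear order permits efficient recovery with error proportional to the noise, however closely the paths cluster. The results are theoretical, and the absolute constants have not been optimized. It remains open whether order $O(L)$ suffices and whether the factor $\gamma$ can be avoided for contiguous groups.

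## Appendix A: Proof of Theorem 1

### A. Preliminary

For a function $f$ of $t$, define $\|f\|_W$ using a single column. Since $\phi_\xi\phi_{\xi'}=\phi_{\xi+\xi'}$, we have $\|f\mathbf v\|_W\le\|f\|_W\|\mathbf v\|_W$. With $\Delta$ the first difference, we also have

$$\|f\|_W\le C(\|f\|_\infty+M\|\Delta f\|_\infty). \tag{10}$$

To see this, normalize the bracket to one. Extend $f$ to $\mathbb Z_N$ by letting it decay linearly to zero over $\lfloor M/2\rfloor$ points at each end. Write the extension as $\sum_\xi c_\xi\zeta^{\xi t}$, and put $\Lambda_\xi=1+M^2|1-\zeta^\xi|^2$. Parseval's identity gives $\sum\Lambda_\xi|c_\xi|^2\le CM/N$, while $\sum\Lambda_\xi^{-1}\le CN/M$. Cauchy–Schwarz proves (10).

Let $d(t)=\min\{t,M-1-t\}$. Use $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$ and $\sin x\ge2\sqrt2x/\pi$ on $[0,\pi/4]$. These give

$$\frac{d}{2M}\le q\le\frac{6d}M,\qquad|\Delta q|\le\frac6M,\qquad\frac{M\vartheta^2}{60}\le d\le\frac{M\vartheta^2}2.$$

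For $0\le j<J$, the function $H_j$ takes values in $[0,1]$, vanishes on $[0,2^{-j}]$, and equals one on $[2^{1-j},\pi]$. Hence, on the support of $w_j$,

$$2p_j\le d(t)\le8M_j\qquad(0\le j\le J). \tag{11}$$

Since $|w_j|\le1$ and $M_j\ge1$, it follows that $\|w_j\|_2^2\le18M_j$.

We next approximate the windows by few exponentials. Put $n_j=4R2^j$ and $s_j=9R2^j$. For large $C_*$, condition (5) implies $s_j\le s$. The $n$th Fourier coefficient of the even function $H_j-H_{j-1}$ has modulus at most $2^{1-R}(n_j/|n|)^R$ for $n\ne0$. Let $\tilde w_j(t)$ be its Fourier sum of degree $n_j$, evaluated at $\vartheta(t)$.

Now $\cos n\vartheta$ is the Chebyshev polynomial of degree $n$ in $1-2q$, and $q$ is a combination of $\phi_{-1},\phi_0,\phi_1$. Thus $\tilde w_j$ is a combination of at most $2n_j+1\le s_j$ of the $\phi_\xi$. The derivative of that Chebyshev polynomial is bounded by $n^2$ on $[-1,1]$, so (10) gives $\|\cos n\vartheta\|_W\le Cn^2$. Therefore

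$$\|w_j-\tilde w_j\|_W\le C2^{-R}\sum_{n>n_j}n^2(n_j/n)^R\le C2^{-R}n_j^3\le Cs^{-2}. \tag{12}$$

As $2^j\le s$, this also gives $\|\tilde w_j\|_2^2\le CM_j$.

### B. Bounding the Filtered Error

We prove that for every array $\mathbf u$ and every $\mathbf g\in\mathcal E_L$,

$$\|\mathcal R(\mathbf u)-\mathbf g\|_{\mathcal A}\le\kappa\|\mathbf u-\mathbf g\|_2. \tag{13}$$

Fix a level $j$. Apply Lemma 1 to the nodes of each column of $\mathbf g$, and use the filter $1$ for columns without nodes. Call the resulting bank $P^\circ$. The bracket in (8) is nondecreasing in the number of nodes, so (8) also bounds $\sum_\nu\|1-P_\nu^\circ\|_2^2$.

We have $m\ge M/16$. For $j<J$ we have $p_j+1\ge M_j/120$, and for $j=J$ we have $\min\{\sqrt M,L\ell^2\}\le2^{J+1}$. In both cases the minimum in (8) is at most $C\ell^22^j/M$. We can therefore fix $C_\rho$ so that $P^\circ$ is always feasible.

For any feasible $P$, Parseval's identity on $\mathbb Z_N$ and Cauchy–Schwarz give

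$$\|P\mathbf v\|_2\le2\|\mathbf v\|_2,\qquad\|(1-P)\mathbf v\|_W\le\rho_j\|\mathbf v\|_2. \tag{14}$$

For the second inequality, the coefficients of the padded $\mathbf v$ in the basis $(\zeta^{\xi t})$ have norm $\|\mathbf v\|_2/\sqrt N$. The multipliers $1-P_\nu(\zeta^\xi)$ have norm at most $\sqrt N\rho_j$, because $p_j+m<N$.

Put $U_n=\{t:np_j\le t\le M-1-nm\}$ for $n=1,2$. Let $\mathbf h=\mathbf u-\mathbf g$ and $\mathbf v=1_{U_1}\hat P\mathbf g$. Since $P^\circ\mathbf g=0$ on $U_1$, the optimality of $\hat P$ yields

$$\|\mathbf v\|_2\le\|1_{U_1}\hat P\mathbf u\|_2+2\|\mathbf h\|_2\le\|1_{U_1}P^\circ\mathbf h\|_2+2\|\mathbf h\|_2\le4\|\mathbf h\|_2.$$

On $U_1$, each column of $\mathbf v$ is an exponential sum over the nodes of the corresponding column of $\mathbf g$. Hence $P^\circ\mathbf v=0$ on $U_2$, and on that set

$$\mathbf u_j^+-\mathbf g=(1-\hat P)\mathbf h-(1-P^\circ)\mathbf v.$$

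Let $\mathbf v_j^+$ denote the right side, taken on all ports. By (14), $\|\mathbf v_j^+\|_W\le5\rho_j\|\mathbf h\|_2$. Reversal preserves $\mathcal E_L$ and $\|\cdot\|_W$, so it gives an array $\mathbf v_j^-$ with the mirrored property.

By (11), $w_j\chi$ is supported in $U_2$, and $w_j(1-\chi)$ is supported in its mirror image. Thus

$$\mathcal R(\mathbf u)-\mathbf g=\sum_jw_j\big(\chi\mathbf v_j^++(1-\chi)\mathbf v_j^-\big).$$

By (10), $\|\chi\|_W\le C$. Since $J\le3\ell$,

$$\sum_j\mu_j\rho_j\le C\ell\sqrt L\sum_{j=0}^J\sqrt{1+\ell2^{-j}}\le C\ell^2\sqrt L.$$

This proves (13) and fixes $C_\kappa$, independently of $C_*$.

### C. Consequence of D-GRIP

We prove that every array $\mathbf h$ satisfies

$$\|\mathbf h\|_2\le\frac{\|\mathbf S\mathbf h\|_2}{\sqrt{1-\delta}}+C\sqrt{\frac{\log s}{(1-\delta)s}}\;\|\mathbf h\|_{\mathcal A}. \tag{15}$$

This is a robust width inequality in the sense of [17]. The proof uses Maurey's empirical method [18].

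Normalize $\|\mathbf h\|_{\mathcal A}=1$. Write $\mathbf h=\sum_\iota c_\iota w_j\phi_{\xi,\nu}$ over triples $\iota=(j,\xi,\nu)$, with $c_\iota\ne0$ and $\sum_\iota\mu_j|c_\iota|=1$. Let $\tilde{\mathbf h}$ be the same sum with $\tilde w_j$ in place of $w_j$.

Introduce the Hilbert norm $\|\mathbf v\|_S^2=\|\mathbf v\|_2^2+\|\mathbf S\mathbf v\|_2^2$. Any $s$ atoms lie in at most $s$ groups, so their combinations satisfy $\|\mathbf v\|_S^2\le3\|\mathbf v\|_2^2$. In particular, every atom has $S$-norm at most $\sqrt{3M}$. Hence (12) gives

$$\|\mathbf h-\tilde{\mathbf h}\|_S\le C\sqrt M s^{-2}/\mu_J\le Cs^{-3/2}.$$

Also, $\tilde w_j\phi_{\xi,\nu}$ is a combination of at most $s_j\le s$ atoms, so $\|\tilde w_j\phi_{\xi,\nu}\|_S^2\le CM_j$.

Keep each term of $\tilde{\mathbf h}$ independently with probability

$$\pi_\iota=\min\{1,\ s\mu_j|c_\iota|/(3s_j)\},$$

and divide each kept term by $\pi_\iota$. The resulting array $\mathbf v$ has mean $\tilde{\mathbf h}$. The expected number of atoms used is at most $\sum\pi_\iota s_j\le s/3$. Since $s_jM_j=9R\mu_j^2$, independence gives

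$$\mathbb E\|\mathbf v-\tilde{\mathbf h}\|_S^2\le C\sum_{\pi_\iota<1}\frac{|c_\iota|^2M_j}{\pi_\iota}\le\frac{CR}s\sum_\iota\mu_j|c_\iota|=\frac{CR}s.$$

By two applications of Markov's inequality, some realization uses at most $s$ atoms and has $\|\mathbf v-\mathbf h\|_S\le C\sqrt{R/s}$. Applying D-GRIP to this realization,

$$\|\mathbf h\|_2\le\frac{\|\mathbf S\mathbf v\|_2}{\sqrt{1-\delta}}+\|\mathbf h-\mathbf v\|_2\le\frac{\|\mathbf S\mathbf h\|_2+2\|\mathbf h-\mathbf v\|_S}{\sqrt{1-\delta}}.$$

This proves (15).

### D. Bounding the Error

Choose $C_*$ so large that (5) makes the coefficient of $\|\mathbf h\|_{\mathcal A}$ in (15) at most $1/(6\kappa)$. Let $\mathbf g_0\in\mathcal E_L$. By (15), the triangle inequality, the optimality of $\hat{\mathbf g}_{n+1}$, and (13),

$$\begin{aligned}\|\hat{\mathbf g}_{n+1}-\mathbf g_0\|_2&\le\Phi_n(\hat{\mathbf g}_{n+1})+\Phi_n(\mathbf g_0)\le2\Phi_n(\mathbf g_0)\\&\le\frac{2\varepsilon}{\sqrt{1-\delta}}+\frac13\|\hat{\mathbf g}_n-\mathbf g_0\|_2.\end{aligned}$$

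Iterating proves (a). If each program returns a feasible point within $\eta$ of its optimal value, the same argument adds only $O(\eta)$ to the bound.

For (b), we use the usual block splitting [2], [3]. Let $\mathbf D\mathbf x=\mathbf g_0$ and $\sigma=\|\mathbf x-\mathbf x^{(k)}\|_{2,\mathcal J}/\sqrt k$. Order the groups by decreasing norm and split $\mathbf x$ into successive blocks $\mathbf x_1,\mathbf x_2,\dots$ of $k$ groups. Then $\|\mathbf x_{n+1}\|_2\le\|\mathbf x_n\|_{2,\mathcal J}/\sqrt k$, so $\sum_{n\ge3}\|\mathbf x_n\|_2\le\sigma$.

The array $\mathbf g=\mathbf D(\mathbf x_1+\mathbf x_2)$ belongs to $\mathcal E_L$. Since $\mathbf D$ has operator norm one and $k\le s$,

$$\|\mathbf g_0-\mathbf g\|_2\le\sigma,\qquad\|\mathbf y_0-\mathbf S\mathbf g\|_2\le\varepsilon+\sqrt{1+\delta}\,\sigma.$$

The algorithm does not use the noise level, so (a) applies to $\mathbf g$ with this larger level. The triangle inequality and $\|\mathbf g\|_2\le\|\mathbf g_0\|_2+\sigma$ give (7). ∎

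## Appendix B: Proof of Lemma 1

Put $\lambda=C_\lambda\ell^3/m$, with an absolute constant $C_\lambda$ chosen below. If $\lambda L>1/4$, then $P=0$ satisfies (8). Assume from now on that $\lambda L\le1/4$.

We construct a rational function that vanishes at the nodes, cancel its poles, and then correct its phase.

### A. Grouping the Nodes

Write $z_l=e^{2\pi\mathrm ix_l}$ with $x_l\in\mathbb R/\mathbb Z$, and let $|x-x'|$ denote circular distance. For a half-open dyadic arc $I$, let $L_I$ be the number of nodes in it.

As in the Calderón–Zygmund decomposition, select the maximal dyadic arcs with $|I|\le\lambda L_I$. They are disjoint, cover the nodes, and differ from the whole circle. Maximality gives

$$|I|\le\lambda L_I<2|I|,\qquad\lambda/2<|I|\le\lambda L\le1/4. \tag{16}$$

In particular, at most $2\ell$ different lengths occur. All sums over $I$ below run over these arcs.

For $x_l\in I$, put $a_l=(1-|I|)z_l$, and let $x_I$ be the center of $I$. If $z=\varrho e^{2\pi\mathrm ix}$ with $1/2\le\varrho\le1$, then

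$$\begin{aligned}|1-\bar a_lz|^2&=(1-\varrho|a_l|)^2+4\varrho|a_l|\sin^2\pi(x-x_l)\\&\ge|I|^2+|x-x_l|^2\ge\tfrac12\big(|I|^2+|x-x_I|^2\big).\end{aligned} \tag{17}$$

Define

$$\psi_l(z)=\frac{|I|^2z}{(z-a_l)(1-\bar a_lz)},\qquad\Psi=\prod_l(1-\psi_l^{\ell}),\qquad B(z)=\prod_l\Big(\frac{z-a_l}{1-\bar a_lz}\Big)^{\ell}.$$

On the circle, $\psi_l=|I|^2/|1-\bar a_lz|^2\in(0,1]$, with $\psi_l(z_l)=1$ and $\int\psi_l\,dx\le|I|$. Thus $0\le\Psi\le1$, and $\Psi$ vanishes at the nodes.

The tripled arcs have total length at most $3\lambda L$. Outside them, (17) gives $\psi_l\le1/2$ for every $l$. Since $2^{\ell-1}\ge L$,

$$\|1-\Psi\|_2^2\le3\lambda L+2^{1-\ell}\sum_l\int\psi_l\,dx\le4\lambda L. \tag{18}$$

The Blaschke product $B$ has modulus one on the circle. There, (16) and (17) give

$$|B'|=\ell\sum_l\frac{1-|a_l|^2}{|1-\bar a_lz|^2}\le\frac{8\ell}\lambda\sum_I\frac{|I|^2}{|I|^2+|x-x_I|^2}\le\frac{C\ell^2}\lambda, \tag{19}$$

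because the arcs of any one length contribute at most $C$ to the last sum. Finally, $\Psi B$ is a polynomial of degree at most $2\ell L$ divided by $\prod_l(1-\bar a_lz)^{2\ell}$.

### B. Cancelling the Poles

Let $\Theta=B^2$, and let $\mathcal K$ be the orthogonal complement of $\Theta H^2$ in the Hardy space $H^2$ of the disc. This space has dimension $2\ell L$ and consists of rational functions without poles in the closed disc. It is invariant under the backward shift $V$, defined on Taylor coefficients by $(Vf)_n=f_{n+1}$.

We need a standard Bernstein-type inequality for such spaces, whose proof is short. For $f\in\mathcal K$, the function $\Theta\bar f$ has no Fourier coefficients of negative index, since $f\perp\Theta z^n$ for $n\ge0$. With $\partial=(2\pi\mathrm i)^{-1}d/dx$, we have $\partial\Theta=|\Theta'|\Theta$. Hence

$$0\le\langle\partial(\Theta\bar f),\Theta\bar f\rangle=\int|\Theta'||f|^2dx-\sum_nn|f_n|^2.$$

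It follows that $\|V^{n_0}\|\le1/2$ on $\mathcal K$ for $n_0=\lceil4\|\Theta'\|_\infty\rceil$. By (19), $n_0\le C\ell^2/\lambda$, so we can fix $C_\lambda$ such that $4\ell n_0\le m$. Since $V$ is a contraction,

$$\|V^nf\|_2\le4^{-\ell}\|f\|_2\qquad(f\in\mathcal K,\ n\ge m/2).$$

The squared norms of the functionals $f\mapsto f_n$ on $\mathcal K$ sum to $\dim\mathcal K$. For some $n\le m/2$, that squared norm is therefore at most $4\ell L/m\le4^\ell/m$. Writing $f_m=(V^{m-n}f)_n$, we obtain

$$|f_m|^2\le\frac{\|f\|_2^2}{4m}\le\frac{\|f\|_2^2-\|V^mf\|_2^2}{m}=\frac1m\sum_{n<m}|f_n|^2.$$

By the Riesz representation theorem, there is a polynomial $E=\sum_{n<m}E_nz^n$ with $\|E\|_2\le m^{-1/2}$ and $f_m=\langle f,E\rangle$ for all $f\in\mathcal K$. Thus $z^m-E\in\Theta H^2$, so this polynomial is divisible by $\prod_l(z-a_l)^{2\ell}$. Its conjugate reversal

$$Q(z)=1-\sum_{n<m}\bar E_nz^{m-n}$$

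is divisible by $\prod_l(1-\bar a_lz)^{2\ell}$, which has degree exactly $2\ell L$. Consequently $\Psi BQ$ is a polynomial of degree at most $m$, and

$$\|1-Q\|_2^2\le1/m,\qquad|Q|\le2\ \text{on the circle}. \tag{20}$$

### C. Correcting the Phase

Write $B=\sum_{n\ge0}b_nz^n$. Its Fejér mean

$$B_p(z)=\sum_{n=0}^p\Big(1-\frac n{p+1}\Big)b_nz^n$$

has modulus at most one on the circle. There, set $P=\Psi BQ\overline{B_p}$. This is a Laurent polynomial with exponents in $[-p,m]$. It vanishes at the nodes, has $|P|\le2$, and satisfies

$$|1-P|\le|1-Q|+2|1-\Psi|+2|B-B_p|. \tag{21}$$

It remains to bound $\|B-B_p\|_2^2=\sum_n\min\{1,n/(p+1)\}^2|b_n|^2$ in two ways. First,

$$\|B-B_p\|_2^2\le1-|b_0|^2\le2\ell\sum_IL_I|I|\le2\ell\lambda L^2. \tag{22}$$

Second, take $\varrho^2=e^{-1/(p+1)}$. Since $\min\{1,u\}^2\le2(1-e^{-u})$ for $u\ge0$,

$$\|B-B_p\|_2^2\le2\int\big(1-|B(\varrho e^{2\pi\mathrm ix})|^2\big)\,dx.$$

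For $z=\varrho e^{2\pi\mathrm ix}$, (17) gives

$$1-\Big|\frac{z-a_l}{1-\bar a_lz}\Big|^2=\frac{(1-|a_l|^2)(1-\varrho^2)}{|1-\bar a_lz|^2}\le\frac{4|I|}{(p+1)|x-x_I|^2}.$$

Apply $1-\prod u_n\le\sum(1-u_n)$, valid for $u_n\in[0,1]$, first across the arcs and then within each arc. Using $\int_{\mathbb R}\min\{1,u^2/x^2\}\,dx=4u$ for $u>0$ and (16), we get

$$\|B-B_p\|_2^2\le2\sum_I\int\min\Big\{1,\frac{4\ell L_I|I|}{(p+1)|x-x_I|^2}\Big\}dx\le16L\sqrt{\frac{\ell\lambda}{p+1}}. \tag{23}$$

Insert (18), (20), (22) and (23) into (21), and substitute $\lambda=C_\lambda\ell^3/m$. This gives (8). ∎

## Appendix C: Proof of Proposition 1 and Theorem 2

### A. Proposition 1

Restrict to one delay bin, where the objective is $\mathbf v\mapsto\|\mathbf A^H\mathbf v\|_{2,\mathcal J}$. Perturbing $\mathbf v$ by an element of $\ker\mathbf S_r$ preserves the observations.

The entry of $\sqrt N\mathbf A^H\phi_0$ at $\xi$ equals $M$ for $\xi=0$ and vanishes for the other even $\xi$. For odd $\xi$ it equals $-\mathrm ie^{\mathrm i\pi\xi/N}/\sin(\pi\xi/N)$. No group vanishes, so the objective is differentiable at $\phi_0$. Its gradient $f$ is obtained by normalizing each group and applying $\mathbf A$.

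Let $u_0,u_1\in(0,1)$ be the moduli of the two normalized entries in the group $\{0,1\}$. With $\beta_t=\pi(2t+1)/N\in(0,\pi)$, summing a geometric series gives

$$\sqrt N f(t)=\frac1{\sin\beta_t}+u_0+\mathrm i(1-u_1)e^{\mathrm i\beta_t}.$$

The real part is positive, so $f$ has no zero entry.

Multiplication by $\phi_{2n}$ permutes the groups, so the gradient at $\phi_{2n}$ is $\phi_{2n}f$. These $M$ gradients form a basis of $\mathbb C^M$. If every column of $\mathbf D$ were a minimizer for its own observations, all of these gradients would be orthogonal to $\ker\mathbf S_r$. This would force $\ker\mathbf S_r=\{\mathbf 0\}$, a contradiction. ∎

### B. Theorem 2

Put $c_r=\|\mathbf S_r\mathbf 1\|_2/\sqrt M$ and $c_p=\|\mathbf S_p\mathbf 1\|_2/\sqrt K$. Apply D-GRIP to $\mathbf 1\otimes\mathbf v$ and $\mathbf v'\otimes\mathbf 1$, where $\mathbf v$ and $\mathbf v'$ use at most $s$ columns of $\mathbf A$ and $\mathbf A'$. It follows that $c_p\mathbf S_r$ and $c_r\mathbf S_p$ each satisfy the hypothesis of Theorem 1, for one column and singleton groups. Applying D-GRIP to $\mathbf 1\otimes\mathbf 1$ gives $c_pc_r\le\sqrt{1+\delta}$.

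The observations are $\mathbf Y=\mathbf X\mathbf S_p^T+\mathbf Z$, where $\mathbf X=\mathbf S_r\mathbf G$ and $\|\mathbf Z\|_F\le\varepsilon$. Each row of $\mathbf X$ is a multiple of a row of $\mathbf G$, and hence has at most $L$ nodes.

Run Algorithm 1 on each row of $c_r\mathbf Y$ with the matrix $c_r\mathbf S_p$, obtaining $\hat{\mathbf X}$. Then run it on each column of $c_p\hat{\mathbf X}$ with the matrix $c_p\mathbf S_r$, obtaining $\hat{\mathbf G}_T$. Apply (6) to each run with its actual noise level. Minkowski's inequality gives

$$\|\hat{\mathbf X}-\mathbf X\|_F\le C_1c_r\varepsilon+3^{-T}\|\mathbf X\|_F,$$

$$\|\hat{\mathbf G}_T-\mathbf G\|_F\le C_1c_p\|\hat{\mathbf X}-\mathbf X\|_F+3^{-T}\|\mathbf G\|_F.$$

Each row of $\mathbf S_r$ has one nonzero entry, so $\|\mathbf S_r\|_F=c_r\sqrt M$ and $\|\mathbf X\|_F\le c_r\sqrt M\|\mathbf G\|_F$. Combining these estimates proves (9). ∎

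## References

[1] X. Dong, K. Wan, S. Li, R. C. Qiu, and G. Caire, "Frequency-space channel estimation and spatial equalization in wideband fluid antenna system," arXiv:2503.02004, 2025.

[2] E. J. Candès, Y. C. Eldar, D. Needell, and P. Randall, "Compressed sensing with coherent and redundant dictionaries," *Appl. Comput. Harmon. Anal.*, vol. 31, pp. 59–73, 2011.

[3] Y. C. Eldar and M. Mishali, "Robust recovery of signals from a structured union of subspaces," *IEEE Trans. Inf. Theory*, vol. 55, pp. 5302–5316, 2009.

[4] R. Zhang and S. Li, "Optimal D-RIP bounds in compressed sensing," *Acta Math. Sin. (Engl. Ser.)*, vol. 31, 2015.

[5] J. Huang *et al.*, "New sufficient conditions of signal recovery with tight frames via $l_1$-analysis," arXiv:1710.11124, 2017.

[6] Y. Liu, T. Mi, and S. Li, "Compressed sensing with general frames via optimal-dual-based $\ell_1$-analysis," arXiv:1111.4345, 2011.

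[7] M. A. Davenport, D. Needell, and M. B. Wakin, "Signal space CoSaMP for sparse recovery with redundant dictionaries," arXiv:1208.0353, 2012.

[8] R. Giryes and D. Needell, "Near oracle performance and block analysis of signal space greedy methods," arXiv:1402.2601, 2014.

[9] X. Gu, D. Needell, and S. Tu, "A note on practical approximate projection schemes in signal space methods," arXiv:1511.03763, 2015.

[10] G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, "Compressed sensing off the grid," arXiv:1207.6053, 2012.

[11] Y. Chen and Y. Chi, "Robust spectral compressed sensing via structured matrix completion," arXiv:1304.8126, 2013.

[12] J.-F. Cai, X. Qu, W. Xu, and G.-B. Ye, "Robust recovery of complex exponential signals from random Gaussian projections via low rank Hankel matrix reconstruction," arXiv:1503.02893, 2015.

[13] X. Wu, J.-F. Cai, Z. Xu, and Z. Yang, "Lifted restricted isometry property and fast algorithm for spectral compressed sensing with near-rank-optimal sample complexity," arXiv:2610.18032, 2026.

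[14] Ruizhe Zhang, "Optimal extrapolation bounds for sparse Fourier sums," arXiv:2607.10501, 2026.

[15] A. Juditsky and A. Nemirovski, "Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

[16] D. M. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383, version of June 2026.

[17] J. Cahill and D. G. Mixon, "Robust width: A characterization of uniformly stable and robust compressed sensing," arXiv:1408.4409, 2014.

[18] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.
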